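# Linear adjustment for posterior drift without design assumptions: polynomial-time rates and statistical query lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear adjustment model of posterior drift, the source and target log-odds differ by a linear function of $d$ known features. We ask how much of the accuracy of a fitted source model can be passed to a target classifier using $n$ target labels, and at what computational cost. We assume a pointwise source error of order $r$, a bounded adjustment and a margin condition with exponent $\alpha$. The covariate distribution is otherwise arbitrary.

The minimax excess risk is $r^{1+\alpha}+(d/n)^{(1+\alpha)/(2+\alpha)}$ up to a logarithm, whereas logistic refitting can stall at $r^{2(1+\alpha)/(2+\alpha)}$. For $\alpha\le1$, every stationary point of a constrained, reweighted logistic loss is minimax up to logarithms. For $\alpha>1$ a computational staircase appears. Let $n=d^\kappa$, where $\kappa>1$ is not a half-integer, let $k$ be the integer nearest to $\kappa$, and let $r\to0$ with $r=d^{-o(1)}$. A polynomial-time classifier attains $r^{\min(1+\alpha,\,2k)}$ up to a factor $\log(1/r)$. No statistical query algorithm with polynomially many queries improves on the order $r^{2k}$, even with polynomially many source samples.

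## 1 Introduction

Transfer learning uses a population with plentiful data, the source, to improve prediction in a population with little data, the target. Under *posterior drift* the regression functions $\eta_P(x)=\mathbb P(y=1\mid x)$ and $\eta_Q(x)=\mathbb Q(y=1\mid x)$ of the two populations differ. Cai and Wei (2021) found the minimax rate when they share a decision boundary. Reeve et al. (2021) and Wang and Ning (2025) study models in which the boundary moves.

This paper concerns the model of Maity et al. (2021),

$$\eta_Q(x)=\sigma\big(\gamma(\eta_P(x))+\beta_*^\top T(x)\big),\qquad \beta_*,\,T(x)\in\mathbf R^d. \tag{1}$$

Here $\gamma$ is the logit, $\sigma=\gamma^{-1}$, and $T$ is a known feature map. They take a source estimate $\hat\eta_P$ with pointwise error $r$ and fit $\beta_*$ by logistic regression with offset $\gamma(\hat\eta_P)$. Under a margin condition they give the excess risk bound $(r\sqrt{\log n}+\sqrt{d/n})^{1+\alpha}$. The exponent $1+\alpha$ says that the target inherits the full accuracy of the source. Their bound needs sub-Gaussian features and a strongly convex population loss, and they leave high dimensional shifts for future work.

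Rare diagnoses and collinear measurements make these design assumptions hard to justify. Without them, a small error in the offset can produce a large error on a subgroup with high leverage. We ask whether the accuracy of the source can still be inherited, and whether this can be done efficiently. Assuming only pointwise source accuracy, a bounded adjustment and a margin condition, we prove the following.

1. The order $r^{1+\alpha}$ is statistically attainable with a number of labels nearly linear in $d$ (Theorem 1). Logistic refitting can miss it by a power of $r$, even with unlimited labels (Proposition 1).
2. For $\alpha\le1$, a polynomial-time reweighted fit attains the minimax rate in $r$, $d$ and $n$, up to logarithms (Theorem 2).
3. For each integer $k\ge2$, about $d^{k-1/2}\,\mathrm{poly}(1/r)$ labels give excess risk $r^{\min(1+\alpha,2k)}$ in polynomial time, up to a logarithm (Theorem 3).
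4. With $d^\kappa$ labels and $\kappa<k+1/2$, efficient statistical query algorithms cannot improve on the order $r^{2k}$, provided $r\ge d^{-\epsilon}$ for a small constant $\epsilon$ (Theorem 4).

For $n=d^\kappa$ and $r\to0$ with $r=d^{-o(1)}$, the exponents of $r$ are as follows.

| Target labels | Minimax | Attained in polynomial time | Upper limit for efficient statistical query algorithms |
|---|---|---|---|
| $1<\kappa<3/2$ | $1+\alpha$ | $\min(1+\alpha,2)$ | $2$ |
| $3/2<\kappa<5/2$ | $1+\alpha$ | $\min(1+\alpha,4)$ | $4$ |
| $5/2<\kappa<7/2$ | $1+\alpha$ | $\min(1+\alpha,6)$ | $6$ |

The pattern continues for all $\kappa$. Model (1) holds exactly throughout. The obstruction comes from the estimation error of the source.

The closest algorithmic result we know is that of Chen et al. (2020). For a generalized linear model misspecified by $r$, they obtain in polynomial time a classification guarantee with an additive term of order $r$. Their noise model is broader than ours, and they do not obtain higher powers of $r$. Our weights are the inverse-margin weights used for Massart noise by Chandrasekaran et al. (2024); see also Diakonikolas and Zarifis (2024). The former note that their argument does not directly cover misspecification. Losses concentrated near the classification threshold go back to Buja et al. (2005).

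Our higher-order method uses the residual boosting of Hébert-Johnson et al. (2018). It also uses the sum-of-squares approach to odd-order tensors of Hopkins et al. (2015), Barak and Moitra (2016) and Foster and Risteski (2019). The handling of arbitrary designs is related to semirandom refutation (Abascal et al., 2021) and to the matrix reweighting of Hsieh et al. (2023). The lower bound uses the hidden-direction method of Diakonikolas et al. (2017). That method has given superpolynomial bounds for Massart noise (Diakonikolas and Kane, 2022) and polynomial thresholds for single-index models (Damian et al., 2024). Our contribution is the exchange rate between powers of the source error and powers of the dimension, with upper and lower bounds that agree.

Section 2 gives the minimax rate and the reweighted estimate. Section 3 establishes the staircase, and Section 4 lists open questions. Definitions and proofs are in the appendices.

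## 2 Posterior drift with an arbitrary design

We observe independent pairs $(x_i,y_i)\sim\mathbb Q$, $i\le n$, with empirical measure $\mathbb Q_n$. We are also given $T$ and an estimate $\hat\eta_P$ with values in $[0,1]$, independent of these pairs. Write $\Delta(x)=|\eta_Q(x)-1/2|$ and $h_*=\mathbb I\{\eta_Q>1/2\}$. The excess risk of a classifier $h$ is

$$\mathcal E(h)=\mathbb Q(h(x)\ne y)-\mathbb Q(h_*(x)\ne y)=\mathbb Q\big[2\Delta\,\mathbb I\{h\ne h_*\}\big].$$

The symbol $\mathbf E$ averages over $\hat\eta_P$, the data and any auxiliary randomness. The truncation of $a$ to $[-b,b]$ is $[a]_b$. Throughout, $0<r\le1/2$, $n\ge3$ and $d\log n\le n$. Running times count real arithmetic operations and evaluations of $T$, $\hat\eta_P$, $\gamma$ and $\sigma$.

### 2.1 Convergence of the excess risk

Fix $\alpha>0$, $B\ge1$ and $C_0\ge20$.

**Assumption 1** (Accuracy of the source estimate). For $\mathbb Q_X$-almost every $x$,
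$$\mathbf E\exp\big\{(\hat\eta_P(x)-\eta_P(x))^2/r^2\big\}\le2.$$

Up to constants, this is the concentration assumption of Maity et al. It places no restriction on how $\hat\eta_P$ was obtained.

**Assumption 2** (Bounded adjustment). $|\beta_*^\top T(x)|\le B$ for $\mathbb Q_X$-almost every $x$.

This bounds the odds ratio between the populations. It does not bound $\|\beta_*\|$ or $\|T(x)\|$.

**Assumption 3** (Margin condition). $\mathbb Q_X(\Delta\le t)\le(C_0t)^\alpha$ for all $t>0$.

Compared with Maity et al., we drop sub-Gaussianity and strong convexity, add Assumption 2, and exclude mass on $\{\eta_Q=1/2\}$. Let $\mathcal P(d,r)$ be the class of instances $(T,\mathbb P,\mathbb Q,\hat\eta_P)$ satisfying (1) and Assumptions 1–3. The notation $\lesssim$ hides constants that depend only on $\alpha$, $B$, $C_0$ and the fixed exponents in the statement concerned.

We begin with the statistical benchmark. Its proof follows familiar lines (Massart and Nédélec, 2006).

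**Theorem 1** (Minimax rate). *A minimizer $\hat h$ of the empirical misclassification error over the rules $\mathbb I\{\gamma(\hat\eta_P)+\beta^\top T>0\}$ satisfies*
$$\sup_{\mathcal P(d,r)}\mathbf E\,\mathcal E(\hat h)\lesssim r^{1+\alpha}+\Big(\frac{d\log n}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}.$$
*Every estimator, even one also given a finite source sample, has worst-case expected excess risk $\gtrsim r^{1+\alpha}+(d/n)^{(1+\alpha)/(2+\alpha)}$.*

Minimizing the misclassification error is intractable in general. Replacing it by the logistic loss changes the rate.

**Proposition 1** (Logistic refitting). *For all small $r$ there is an instance in $\mathcal P(1,r)$ on which the logistic regression classifier $\hat h_n$ with offset $\gamma(\hat\eta_P)$ satisfies*
$$\liminf_{n\to\infty}\mathbf E\,\mathcal E(\hat h_n)\gtrsim r^{\frac{2(1+\alpha)}{2+\alpha}}.$$

This is the exponent obtained by converting an $L_2$ error into an excess risk (Audibert and Tsybakov, 2007). At $\alpha=1$ it gives $r^{4/3}$ in place of $r^2$.

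### 2.2 A reweighted estimate of the transfer parameter

Put $\hat g=\gamma(\hat\eta_P)$ and $G=\{x:|\hat g(x)|\le B\}$. Outside $G$, an adjustment bounded by $B$ cannot change the sign of $\hat g$. A function $p$ with values in $[0,1]$ defines the classifier

$$h_p=\mathbb I\{p>1/2\}\ \text{ on }G,\qquad h_p=\mathbb I\{\hat g>0\}\ \text{ off }G.$$

For $\tau\in(0,1]$ define

$$\ell_\tau(y,a)=\int_0^a\frac{\sigma(u)-y}{\tau+|u|}\,du,\qquad L_n(\beta)=\frac1n\sum_{i:\,x_i\in G}\ell_\tau\big(y_i,\hat g(x_i)+\beta^\top T(x_i)\big).$$

The gradient of $L_n$ is that of the logistic loss, with larger weights on observations near the current decision boundary. Let $\mathcal B=\{\beta:\max_i|\beta^\top T(x_i)|\le B\}$. We call $\hat\beta\in\mathcal B$ *stationary* if

$$\max_{\beta\in\mathcal B}\ \nabla L_n(\hat\beta)^\top(\hat\beta-\beta)\le1/n. \tag{2}$$

Finally put $p_\beta=\sigma(\hat g+[\beta^\top T]_B)$ and, for integers $k\ge1$,

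$$\Psi_k(r)=\begin{cases}r^{1+\alpha},&1+\alpha<2k,\\ r^{2k}\log(1/r),&1+\alpha=2k,\\ r^{2k},&1+\alpha>2k.\end{cases}$$

**Theorem 2** (Upper bound for stationary points). *Let $\tau=\max\{r,(d\log n/n)^{1/(2+\alpha)}\}$. Any choice of a stationary $\hat\beta$ satisfies*
$$\sup_{\mathcal P(d,r)}\mathbf E\,\mathcal E(h_{p_{\hat\beta}})\lesssim\Psi_1(r)+\Big(\frac{d\log n}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}.$$
*A stationary point can be found by solving $O(n^2\tau^{-3})$ linear programs over $\mathcal B$.*

Thus for $\alpha\le1$ the minimax rate is attained efficiently, up to logarithms, although $L_n$ need not be convex.

**Remark 1.** Our upper bounds use (1) only through inequality (4) of Appendix B. They remain valid if (1) holds up to a uniform error $O(r)$, such as one caused by a slightly incorrect link.

## 3 High dimensional linear shift

For $\alpha>1$, the bound of Theorem 2 stops improving at $r^2$. We now study the cost of going further.

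### 3.1 Higher-order adjustment

Fix $k\ge1$ and let $K=2k-1$. Let $f^\circ=\hat g+\beta_*^\top T$ be the ideally adjusted score. For a candidate $p$ define

$$f_p=[\gamma(p)]_{2B},\qquad D_p=(f^\circ-f_p)\,\mathbb I_G,\qquad w_p=\frac{\mathbb I_G}{\tau+|f_p|},$$

$$J(p)=\mathbb Q\big[(y-p)(w_pD_p)^K\big]. \tag{3}$$

A product with $\mathbb I_G$ is understood to vanish off $G$.

Lemma 1 in Appendix B shows that a small $J(p)$ forces an excess risk of order $\tau^{1+\alpha}+\Psi_k(r)$. For $k=1$, stationarity controls $J(p)$. For $k\ge2$, we must remove the correlation between the residual and the $K$th power of an unknown bounded linear function.

We do this with a convex set $\mathcal C(V,W)$, indexed by two subspaces and given in Definition 1. It is described by a semidefinite program. It contains the coordinatewise product $za^2$ whenever $z\in V$ and $a\in W$ have entries in $[-1,1]$.

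Set $\tau=r$, $\delta=r^{4k}$, $N=\lceil\delta^{-2}\rceil$, $s=\lfloor n/(2N)\rfloor$ and $p_1=\hat\eta_P$. For $t=1,\dots,N$, take a fresh batch $(x_i,y_i)_{i\le2s}$ and proceed as follows.

1. Put $b_t=(\tau w_{p_t})^K$ and $R_i=b_t(x_i)\{y_i-p_t(x_i)\}$. Draw $I$ uniformly from $\{s+1,\dots,2s\}$.
2. Define a function $u_t$. To evaluate it at $x$, replace $x_I$ by $x$. Let $V\subset\mathbf R^{2s}$ be spanned by the $d+1$ functions $\mathbb I_GT_1,\dots,\mathbb I_GT_d,\ \mathbb I_G(\hat g-f_{p_t})$, evaluated at these $2s$ points. Let $W$ be spanned by the coordinatewise products of $k-1$ elements of $V$. With a fixed deterministic solver, find $v\in\mathcal C(V,W)$ maximizing $s^{-1}\sum_{i\le s}R_iv_i$ to within $\delta$. Set $u_t(x)=v_I$.
3. Let $p_{t+1}$ be $p_t+\delta b_tu_t$, truncated to $[0,1]$.

The output is $\hat h_k=h_{p_t}$, with $t$ uniform on $\{1,\dots,N\}$. The procedure does not use $\alpha$.

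**Theorem 3** (Upper bound). *Let $k\ge2$. If $n/\log n\ge d^{k-1/2}r^{-22k}$, then*
$$\sup_{\mathcal P(d,r)}\mathbf E\,\mathcal E(\hat h_k)\lesssim\Psi_k(r).$$
*The classifier can be trained and evaluated in time polynomial in $n$.*

### 3.2 A computational lower bound

A statistical query algorithm sees the data through averages of bounded functions, reported with the precision appropriate to the sample size (Definition 2). We give it such access to both populations.

**Theorem 4** (Lower bound). *Fix an integer $k\ge1$, $\kappa<k+1/2$ and $A>0$. There are $c,\epsilon>0$ such that the following holds for all large $d$. Suppose that $d^{-\epsilon}\le r\le1/2$ and $n\le d^\kappa$, and that the source sample size satisfies $m\le d^A$. Then there is a finite family of instances in $\mathcal P(d,r)$ with the following properties.*

*(a) For every statistical query algorithm making at most $\exp(d^\epsilon)$ queries, some instance in the family and some valid answers give $\mathbf E\,\mathcal E(\hat h)\ge c\,r^{2k}$. The output $\hat h$ may be any classifier.*

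*(b) Let $H_1$ be the law of the $m+n$ observations under a uniformly chosen instance. Let $H_0$ make them independent with law $N(0,I_d)\otimes\mathrm{Bernoulli}(3/5)$. Then, as $d\to\infty$,*
$$|\mathbf E_{H_1}F-\mathbf E_{H_0}F|\le o(1)\,(\operatorname{Var}_{H_0}F)^{1/2}$$
*uniformly over polynomials $F$ of degree at most $d^\epsilon$.*

In these instances $\Delta\ge1/20$, so the margin condition holds for every $\alpha$. The target features have the moments of $N(0,I_d)$ up to order $2k$.

The proof is in Appendix B.2, and its idea is as follows. The drift has slope of order $r$ in a hidden direction, so on most of the population the source error can cancel it. Two subgroups lie at distance about $1/r$ in opposite directions, and the optimal decision is reversed on one of them. If each has mass about $r^{2k}$, both can be hidden from all moments of order at most $2k$.

**Corollary 1** (The staircase). *Let $\kappa>1$ not be a half-integer, and let $k$ be the nearest integer. Let $d\to\infty$, $n=\lfloor d^\kappa\rfloor$, $r\to0$ and $\log(1/r)=o(\log d)$. Over $\mathcal P(d,r)$:*

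- *the minimax excess risk is of order $r^{1+\alpha}$;*
- *a polynomial-time classifier attains $O(\Psi_k(r))$;*
- *every statistical query algorithm with polynomially many queries and a polynomial source sample size has worst-case excess risk $\gtrsim r^{2k}$.*

*Proof.* Every fixed power of $1/r$ is $d^{o(1)}$. Hence the terms in $d\log n/n$ in Theorems 1 and 2 are negligible. When $k\ge2$, the condition of Theorem 3 holds eventually because $\kappa>k-1/2$. Theorem 4 applies because $\kappa<k+1/2$. ∎

**Remark 2.** Theorem 4 is unconditional within its two models of computation. It is evidence, not proof, of hardness for all polynomial-time algorithms. The procedure of Section 3.1 uses individual observations, and part (b) is the customary evidence against spectral and semidefinite methods of this kind. The connection to classification is that no rule has error below $2/5$ under $H_0$, while each instance has Bayes error $2/5-\Theta(r^{2k})$. A classifier with excess risk $o(r^{2k})$ would therefore separate the hypotheses on held-out data.

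## 4 Future work

**Very accurate sources.** The power of $d$ in Theorem 3 agrees with Theorem 4, but the factor $r^{-22k}$ has not been optimized. For $\alpha>1$, the exact trade-off when $r$ is a fixed negative power of $d$ remains open.

**Interpretable adjustments.** Theorem 2 returns a transfer parameter, while Theorem 3 returns a more complicated rule. It would be useful to attain $\Psi_k(r)$ with a single linear adjustment and the same number of labels.

**Structured source errors.** The lower bound allows any error compatible with Assumption 1. Particular source estimators may have errors that are easier to correct.

## A Technical definitions

**Definition 1** (The relaxation). Let $V,W\subset\mathbf R^s$ be subspaces of dimensions $d_1,d_2$. Let $\psi_i\in\mathbf R^{d_1}$ and $\chi_i\in\mathbf R^{d_2}$ be the rows of matrices whose columns are orthonormal bases of $V$ and $W$. Thus $\sum_i\psi_i\psi_i^\top$ and $\sum_i\chi_i\chi_i^\top$ are identity matrices.

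For indeterminates $\omega\in\mathbf R^{d_1}$ and $\theta\in\mathbf R^{d_2}$, put $z_i=\psi_i^\top\omega$ and $a_i=\chi_i^\top\theta$. Consider the linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most four in $(\omega,\theta)$ that satisfy, for all $i$,

$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}q^2\ge0\ \ (\deg q\le2),\qquad \tilde{\mathbb E}z_i^2\le1,\qquad \tilde{\mathbb E}[(1-a_i^2)q^2]\ge0\ \ (\deg q\le1).$$

The set $\mathcal C(V,W)$ consists of the vectors $(\tilde{\mathbb E}[z_ia_i^2])_{i\le s}$.

Point evaluations show that $\mathcal C(V,W)$ contains the products $za^2$ described in Section 3.1. The constraints give $0\le\tilde{\mathbb E}[a_i^2a_l^2]\le\tilde{\mathbb E}a_l^2\le1$, so Cauchy–Schwarz gives $\mathcal C(V,W)\subset[-1,1]^s$. The set does not depend on the choice of bases, and it is equivariant under permutations of the coordinates.

The constraints form a semidefinite program of size polynomial in $s$. All moments are polynomially bounded in degrees that involve $\omega$ at most twice. To bound the others we also impose $\tilde{\mathbb E}\|\omega\|^4\le s^2$, which the point evaluations above satisfy. The uniform distribution on $[-1/(2s),1/(2s)]^{d_1+d_2}$ is feasible with inverse-polynomial slack. Hence a feasible $\delta$-maximizer of a bounded linear objective can be found in time $\mathrm{poly}(s,\log(1/\delta))$.

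**Definition 2** (Statistical queries; Feldman et al., 2017). A query is a function $F(x,y)$ with values in $[0,1]$. If its mean is $\mu$, a valid answer at sample size $n$ is any number within
$$\max\big\{1/n,\ \sqrt{\mu(1-\mu)/n}\big\}$$
of $\mu$. A statistical query algorithm knows $T$ and $\hat\eta_P$. It makes adaptive, possibly randomized, queries to $\mathbb Q$ at sample size $n$ and to $\mathbb P$ at sample size $m$. Its other computations are unrestricted.

## B Proofs

### B.1 Upper bounds

We prove the theorems first and their three lemmas afterwards. Two preliminary facts are needed.

The map $u\mapsto\sigma(\gamma(u)+b)=ue^b/(ue^b+1-u)$ is $e^{|b|}$-Lipschitz on $[0,1]$. By Assumptions 1 and 2, the error $\zeta(x)=|\eta_Q(x)-\sigma(f^\circ(x))|$ therefore satisfies

$$\mathbf E\,\zeta(x)^j\le C_{j,B}\,r^j\qquad\text{for every }j>0\text{ and }\mathbb Q_X\text{-almost every }x. \tag{4}$$

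Splitting according to $\Delta\le\tau$ and $2^{i}\tau<\Delta\le2^{i+1}\tau$, Assumption 3 gives, for $0<\tau\le1$,

$$\mathbb Q\big[(\tau+\Delta)^{-j}\big]\lesssim\begin{cases}\tau^{\alpha-j},&j>\alpha,\\ \log(2/\tau),&j=\alpha,\\ 1,&j<\alpha.\end{cases} \tag{5}$$

Below, $\xi_i$ and $\xi_i'$ are independent uniform signs.

**Proof of the upper bound in Theorem 1.** Take $\tau$ as in Theorem 2 and condition on $\hat\eta_P$. Let $h^\beta=\mathbb I\{\hat g+\beta^\top T>0\}$ and $g_\beta=\mathbb I\{h^\beta\ne y\}-\mathbb I\{h_*\ne y\}$. Then $\mathbb Qg_\beta=\mathcal E(h^\beta)$ and

$$\mathbb Qg_\beta^2=\mathbb Q(h^\beta\ne h_*)\le(C_0\tau)^\alpha+\frac{\mathcal E(h^\beta)}{2\tau}.$$

The rules $h^\beta$ have VC dimension at most $d$, so they produce at most $(n+1)^d$ patterns on the sample. Let $Z$ be the supremum in Lemma 2 with $\lambda=\tau$. Since $\hat h$ minimizes the empirical error,

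$$\tfrac12\mathcal E(\hat h)\le\mathbb Q_ng_{\beta_*}+C_0^\alpha\tau^{1+\alpha}+Z.$$

The first term has expectation $\mathbf E\,\mathcal E(\mathbb I\{f^\circ>0\})\lesssim\tau^{1+\alpha}$, by Lemma 1. Lemma 2 gives $\mathbf EZ\lesssim d\log n/(n\tau)\le\tau^{1+\alpha}$. ∎

**Proof of Theorem 2.** Condition on $\hat\eta_P$ and apply Lemma 1 with $k=1$. Let $g_\beta=(y-p_\beta)w_{p_\beta}D_{p_\beta}$. On $G$ we have $D_{p_\beta}=\beta_*^\top T-[\beta^\top T]_B$. Hence, with $S$ as in Lemma 1,

$$|g_\beta|\le2B/\tau,\qquad\mathbb Qg_\beta=J(p_\beta),\qquad\mathbb Qg_\beta^2\le S(p_\beta)/\tau.$$

At each point, $g_\beta$ is an $O(\tau^{-2})$-Lipschitz function of $[\beta^\top T(x)]_B$. Divide $[-B,B]$ into $O(n/\tau^2)$ intervals, so short that $g_\beta$ varies by at most $1/n$ on each. The intervals containing the $n$ values $[\beta^\top T(x_i)]_B$ are determined by $M=O(n^2/\tau^2)$ affine inequalities in $\beta$. By Sauer's lemma these have at most $(M+1)^d$ patterns. Since $\tau\ge n^{-1/2}$, Lemma 2 applies with $\log\mathcal N\lesssim d\log n$.

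Take $\lambda=\tau\min\{c_0/2,1/(2B)\}$, and let $Z$ be the corresponding supremum. Almost surely $\beta_*\in\mathcal B$, and then (2) gives

$$\mathbb Q_ng_{\hat\beta}=\nabla L_n(\hat\beta)^\top(\hat\beta-\beta_*)\le1/n.$$

By Lemma 1,

$$c_0S(p_{\hat\beta})\le\mathbb Qg_{\hat\beta}+\Gamma\le\frac1n+Z+\frac{c_0}2S(p_{\hat\beta})+\Gamma.$$

Therefore $\mathcal E(h_{p_{\hat\beta}})\lesssim1/n+Z+\Gamma$ for all stationary points simultaneously. As $\mathbf EZ\lesssim d\log n/(n\tau)\le\tau^{1+\alpha}$, the risk bound follows.

For the computation we use Frank–Wolfe steps from $\beta=0$. If (2) fails at $\beta$, a linear program finds $\beta'\in\mathcal B$ with $\nabla L_n(\beta)^\top(\beta-\beta')>1/n$. The derivative of $\ell_\tau(y,\cdot)$ is $2\tau^{-2}$-Lipschitz, so for $t\in[0,1]$,

$$L_n(\beta+t(\beta'-\beta))\le L_n(\beta)-t/n+4B^2t^2/\tau^2.$$

The step $t=\tau^2/(8B^2n)$ lowers $L_n$ by at least $\tau^2/(16B^2n^2)$. Since $|L_n|\le2B/\tau$ on $\mathcal B$, there are $O(n^2\tau^{-3})$ steps. ∎

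**Proof of Theorem 3.** The sample size condition reads $n/\log n\ge d^{k-1/2}\delta^{-11/2}$. It implies $s\ge n\delta^2/8$, and hence

$$s\gtrsim d^{k-1/2}\delta^{-7/2}\log n.$$

In step 2, $d_1\le d+1$ and $d_2\le(d+1)^{k-1}$. Since $k\ge2$, both $d_1$ and $d_2\sqrt{d_1}$ are $O(d^{k-1/2})$. The bound of Lemma 3, with $2s$ points and $\varepsilon=\delta$, is therefore $O(\delta)$.

*One round.* Condition on $\hat\eta_P$ and on the rounds before $t$. Let $\mathcal C$ and $\hat v$ be the set and the solution in step 2 for the unmodified batch. Neither depends on $I$. The function $u_t$ does not use $(x_I,y_I)$, and $u_t(x_I)=\hat v_I$. Consequently

$$\mathbf E\,\mathbb Q[(y-p_t)b_tu_t]=\mathbf E[R_I\hat v_I]=\mathbf E\,\frac1s\sum_{i>s}R_i\hat v_i. \tag{6}$$

Almost surely the vector $z=(D_{p_t}(x_i)/(4B))_{i\le 2s}$ belongs to $V\cap[-1,1]^{2s}$. Also $z^{k-1}\in W$, so $z^K\in\mathcal C$. By the choice of $\hat v$,

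$$\mathbf E\,\frac1s\sum_{i\le s}R_i\hat v_i\ge\Big(\frac{\tau}{4B}\Big)^KJ(p_t)-\delta. \tag{7}$$

Exchanging observations $i$ and $s+i$ preserves the law of the batch and permutes the coordinates of $\mathcal C$. Hence

$$\mathbf E\sup_{v\in\mathcal C}\frac1s\sum_{i\le s}(R_iv_i-R_{s+i}v_{s+i})=\mathbf E\sup_{v\in\mathcal C}\frac1s\sum_{i\le s}\xi_i(R_iv_i-R_{s+i}v_{s+i})\lesssim\delta.$$

The last step applies Lemma 3 to each half, conditionally on the batch, using $|R_i|\le1$. Together with (6) and (7), this gives

$$\Big(\frac{\tau}{4B}\Big)^KJ(p_t)\le\mathbf E\,\mathbb Q[(y-p_t)b_tu_t]+C\delta. \tag{8}$$

*All rounds.* Let $\Phi_t=\mathbb Q[(\eta_Q-p_t)^2]\in[0,1]$. Truncation to $[0,1]$ does not increase the distance to $\eta_Q$, and $|b_tu_t|\le1$. Thus

$$\Phi_{t+1}\le\Phi_t-2\delta\,\mathbb Q[(y-p_t)b_tu_t]+\delta^2.$$

Summing over $t$ gives

$$\frac1N\sum_{t\le N}\mathbb Q[(y-p_t)b_tu_t]\le\frac1{2\delta N}+\frac\delta2\le\delta.$$

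Taking full expectations in (8), we obtain $N^{-1}\sum_t\mathbf EJ(p_t)\lesssim\delta r^{-K}=r^{2k+1}$. Lemma 1 now gives

$$\mathbf E\,\mathcal E(\hat h_k)\lesssim r^{2k+1}+r^{1+\alpha}+\Psi_k(r)\lesssim\Psi_k(r).$$

For the running time, store the values of $p_t$ on batch $t$. Evaluating any $p_t$ at a new point then takes at most $N\le n$ semidefinite programs of size polynomial in $n$. Training takes at most $n$ such evaluations. ∎

The first lemma is the source of the exponents $\min(1+\alpha,2k)$.

**Lemma 1.** *Let $k\ge1$, $K=2k-1$ and $r\le\tau\le1$. Put $S(p)=\mathbb Q[w_p^KD_p^{K+1}]$ and $c_0=\sigma'(2B)/2$. There is a random variable $\Gamma\ge0$, whose only randomness comes from $\hat\eta_P$, such that $\mathbf E\Gamma\lesssim\tau^{1+\alpha}+\Psi_k(r)$ and, for every measurable $p$ with values in $[0,1]$,*
$$\mathcal E(h_p)\le S(p)+\Gamma,\qquad c_0S(p)\le J(p)+\Gamma.$$
*Moreover $\mathbf E\,\mathcal E(\mathbb I\{f^\circ>0\})\lesssim\tau^{1+\alpha}$.*

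*Proof.* We omit the subscript $p$ from $f$, $D$ and $w$, and argue pointwise.

Suppose that $\Delta>2\zeta+\tau$. Then $f^\circ$ has the sign of $\eta_Q-1/2$. Since $\sigma$ is $1/4$-Lipschitz,

$$|f^\circ|\ge4(\Delta-\zeta)\ge2\Delta>\tau.$$

If $h_p\ne h_*$ at such a point, the point lies in $G$ and $ff^\circ\le0$. Hence $|D|=|f^\circ|+|f|\ge\tau+|f|$, and so $w^KD^{K+1}\ge|D|\ge2\Delta$. It follows that

$$\mathcal E(h_p)\le S(p)+\Gamma_1,\qquad\mathcal E(\mathbb I\{f^\circ>0\})\le\Gamma_1,\qquad\text{where }\Gamma_1=\mathbb Q[2\Delta\,\mathbb I\{\Delta\le2\zeta+\tau\}].$$

Now

$$\Delta\,\mathbb I\{\Delta\le2\zeta+\tau\}\le(2\zeta+2\tau)^{\alpha+2}(\tau+\Delta)^{-\alpha-1}.$$

By Fubini's theorem, (4) and (5), $\mathbf E\Gamma_1\lesssim\tau^{1+\alpha}$.

For the second inequality take a point of $G$. There $f,f^\circ\in[-2B,2B]$, and we claim that

$$(\sigma(f^\circ)-p)\operatorname{sign}(D)\ge2c_0|D|.$$

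If $p=\sigma(f)$, this is the mean value theorem. If $p>\sigma(2B)$, then $f=2B$ and $D\le0$, so replacing $\sigma(f)$ by $p$ can only increase the left side. The case $p<\sigma(-2B)$ is symmetric. Since $K$ is odd,

$$(\eta_Q-p)(wD)^K\ge c_0w^KD^{K+1}+w^K|D|^K(c_0|D|-\zeta).$$

The last term is negative only when $|D|<\zeta/c_0$, and it is then at least $-c_0^{-K}\zeta^{K+1}w^K$. In that case

$$\Delta\le\zeta+|f^\circ|/4\le C\zeta+|f|,\qquad\text{so}\qquad w\le\frac{1+C\zeta/\tau}{\tau+\Delta}.$$

This bound on $w$ does not involve $p$. Integrating gives $c_0S(p)\le J(p)+\Gamma_2$, where

$$\Gamma_2=c_0^{-K}\,\mathbb Q\Big[\frac{\zeta^{K+1}(1+C\zeta/\tau)^K}{(\tau+\Delta)^K}\Big].$$

By (4), (5) and $r\le\tau$,

$$\mathbf E\Gamma_2\lesssim r^{K+1}\,\mathbb Q[(r+\Delta)^{-K}]\lesssim\Psi_k(r).$$

Take $\Gamma=\Gamma_1+\Gamma_2$. ∎

The second lemma is the offset symmetrization of Liang et al. (2015), in the form we need.

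**Lemma 2.** *Let $0<\lambda\le1$, and let $\mathcal G$ be a class of functions bounded in absolute value by $1/\lambda$. Suppose that on any $n$ points $\mathcal G$ has a sup-norm $1/n$-net consisting of at most $\mathcal N$ of its members. Then $Z=\sup_{g\in\mathcal G}\{(\mathbb Q-\mathbb Q_n)g-\lambda\mathbb Qg^2\}$ satisfies*
$$\mathbf EZ\le\frac{8\log\mathcal N}{\lambda n}+\frac6n.$$

*Proof.* Put $\tilde g=g-\lambda g^2/2$, so that $|\tilde g|\le2|g|$. The expression in braces equals $(\mathbb Q-\mathbb Q_n)\tilde g-(\lambda/2)(\mathbb Q+\mathbb Q_n)g^2$. Introduce an independent copy of the sample and exchange pairs at random. This gives

$$\mathbf EZ\le\frac2n\,\mathbf E\sup_g\sum_i\Big(\xi_i\tilde g_i-\frac\lambda2g_i^2\Big),\qquad g_i=g(x_i,y_i).$$

Each summand is $3$-Lipschitz in $g_i$, so passing to the net costs at most $6/n$. For fixed $g$,

$$\mathbf E_\xi\exp\Big\{\frac\lambda4\sum_i\Big(\xi_i\tilde g_i-\frac\lambda2g_i^2\Big)\Big\}\le\exp\Big\{\sum_i\Big(\frac{\lambda^2\tilde g_i^2}{32}-\frac{\lambda^2g_i^2}8\Big)\Big\}\le1.$$

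The expected maximum of the sum over the net is therefore at most $4\log\mathcal N/\lambda$. ∎

**Lemma 3.** *Let $s\ge2$, and let $V,W\subset\mathbf R^s$ be any subspaces, of dimensions $d_1,d_2$. For $b\in[-1,1]^s$ and $\varepsilon\in(0,1]$,*
$$\mathbf E\sup_{v\in\mathcal C(V,W)}\frac1s\sum_i\xi_ib_iv_i\le2\varepsilon+C\Big(\frac{d_1+d_2\sqrt{d_1}\,\varepsilon^{-3/2}\log s}{s}\Big)^{1/2},$$
*where $C$ is an absolute constant.*

*Proof.* We use two published inequalities.

- *Matrix Khintchine* (Tropp, 2015, Theorem 4.1.1). For fixed $j_1\times j_2$ matrices $X_i$,
$$\mathbf E\Big\|\sum_i\xi_iX_i\Big\|\le\Big(2\log(j_1+j_2)\max\Big\{\Big\|\sum_iX_iX_i^\top\Big\|,\Big\|\sum_iX_i^\top X_i\Big\|\Big\}\Big)^{1/2}.$$
- *Decoupling* (Foucart and Rauhut, 2013, Theorem 8.11). For a convex $F$ and fixed elements $X_{il}$ of a finite dimensional space,
$$\mathbf EF\Big(\sum_{i\ne l}\xi_i\xi_lX_{il}\Big)\le\mathbf EF\Big(4\sum_{i\ne l}\xi_i\xi_l'X_{il}\Big).$$

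We may assume $d_1,d_2\ge1$. Suprema below are over the functionals $\tilde{\mathbb E}$ of Definition 1. These satisfy $\tilde{\mathbb E}\|\omega\|^2\le s$, $\tilde{\mathbb E}\|\theta\|^2\le s$ and $\tilde{\mathbb E}\|\theta\|^4\le s^2$.

*Step 1: removing points of high leverage.* Let $\lambda_j=d_j/(\varepsilon s)$ for $j=1,2$. At most $2\varepsilon s$ indices have $\|\psi_i\|^2>\lambda_1$ or $\|\chi_i\|^2>\lambda_2$. Setting $b_i=0$ for these costs at most $2\varepsilon$.

Write $\bar\psi_i=b_i\psi_i$ and $c_{il}=\bar\psi_i^\top\bar\psi_l$. Then $\sum_i\bar\psi_i\bar\psi_i^\top\preceq I$ and $\sum_ic_{ii}\le d_1$. Whenever $\bar\psi_i\ne0$, we have $\|\bar\psi_i\|^2\le\lambda_1$ and $\|\chi_i\|^2\le\lambda_2$.

*Step 2: Cauchy–Schwarz and decoupling.* We have

$$\sum_i\xi_ib_iv_i=\tilde{\mathbb E}\Big[\omega^\top\sum_i\xi_ia_i^2\bar\psi_i\Big]\le\sqrt{sU},\qquad U=\sum_{i,l}c_{il}\xi_i\xi_l\,\tilde{\mathbb E}[a_i^2a_l^2].$$

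Let $U'$ be the same sum with $\xi_l'$ in place of $\xi_l$. The diagonal of either sum is at most $d_1$ in absolute value. Decoupling therefore gives

$$\mathbf E\sup U\le5d_1+4\,\mathbf E\sup U'. \tag{9}$$

*Step 3: averaging over $\xi$.* Fix $\xi'$ and define

$$Y=\sum_l\xi_l'\,\bar\psi_l\otimes\chi_l\chi_l^\top,\qquad B_i=(\bar\psi_i^\top\otimes I)Y=\sum_lc_{il}\xi_l'\chi_l\chi_l^\top,\qquad M_i=\chi_i\chi_i^\top\otimes B_i.$$

The matrices $B_i$ and $M_i$ are symmetric, and $\sum_iB_i^2\preceq Y^\top Y$. With $\Theta=\theta\otimes\theta$,

$$U'=\tilde{\mathbb E}\Big[\Theta^\top\Big(\sum_i\xi_iM_i\Big)\Theta\Big].$$

If $Y=0$, then $U'=0$. Otherwise put

$$\mu=\frac{s}{\lambda_2\|Y\|^2},\qquad H=I+\mu\sum_iM_i^2.$$

Since $H^{-1}\preceq I$,

$$\sum_i(H^{-1/2}M_iH^{-1/2})^2\preceq H^{-1/2}\Big(\sum_iM_i^2\Big)H^{-1/2}\preceq\mu^{-1}I. \tag{10}$$

Next, $\Theta^\top M_i^2\Theta=\|\chi_i\|^2a_i^2\|B_i\theta\|^2$. The constraint involving $1-a_i^2$ bounds the value of $\tilde{\mathbb E}$ on this polynomial by $\lambda_2\tilde{\mathbb E}\|B_i\theta\|^2$. Hence

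$$\tilde{\mathbb E}[\Theta^\top H\Theta]\le s^2+\mu\lambda_2\|Y\|^2s=2s^2.$$

The matrix $\tilde{\mathbb E}[\Theta\Theta^\top]$ is positive semidefinite. So (10) and matrix Khintchine give

$$\mathbf E_\xi\sup U'\le2s^2\,\mathbf E_\xi\Big\|\sum_i\xi_iH^{-1/2}M_iH^{-1/2}\Big\|\le Cs^{3/2}\sqrt{\lambda_2\log s}\,\|Y\|.$$

*Step 4: averaging over $\xi'$.* The two variance matrices of $Y$ are

$$\sum_l\|\bar\psi_l\|^2\|\chi_l\|^2\chi_l\chi_l^\top\qquad\text{and}\qquad\sum_l\|\chi_l\|^2\,\bar\psi_l\bar\psi_l^\top\otimes\chi_l\chi_l^\top.$$

Both are at most $\lambda_1\lambda_2I$. Thus $\mathbf E\|Y\|\le C\sqrt{\lambda_1\lambda_2\log s}$, and

$$\mathbf E\sup U'\le Cs^{3/2}\lambda_2\sqrt{\lambda_1}\log s=Cd_2\sqrt{d_1}\,\varepsilon^{-3/2}\log s.$$

Inequality (9) and Jensen's inequality finish the proof. ∎

### B.2 Lower bounds

A deterministic $\hat\eta_P$ with $|\hat\eta_P-\eta_P|\le r/2$ satisfies Assumption 1. All the instances below are of this kind.

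**Proof of the lower bound in Theorem 1.** Fix $t\le1/8$ and distinct points $x^0,\dots,x^M$. Let $\mathbb P_X=\mathbb Q_X$ give mass $t^\alpha/M$ to each of $x^1,\dots,x^M$, and the remaining mass to $x^0$. At $x^0$ put $T=0$ and $\eta_P=\eta_Q=\hat\eta_P=3/4$. For $\nu\in\{\pm1\}^M$ and $j\ge1$, put $\eta_Q(x^j)=1/2+\nu_jt$ and $\hat\eta_P(x^j)=1/2$. Assumption 3 holds.

Suppose that changing one sign changes the law of the data by at most $1$ in Kullback–Leibler divergence. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator then gets a constant fraction of the signs wrong in expectation, for some $\nu$. Its expected excess risk is $\gtrsim t^{1+\alpha}$. We apply this twice.

First take $M=d$, let $T(x^j)$ be the $j$th unit vector, and set $\eta_P(x^j)=1/2$ and $\beta_{*j}=\gamma(1/2+\nu_jt)\in[-1,1]$. The source does not depend on $\nu$, and the divergence is $O(nt^{2+\alpha}/d)$. We may take $t=c(d/n)^{1/(2+\alpha)}$.

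Second take $T=0$, $\eta_P=\eta_Q$ and $t=r/4$. With $m$ source observations the divergence is $O((m+n)/M)$, which is at most $1$ for large $M$. ∎

**Proof of Proposition 1.** Define $t$ by $r=12t^{1+\alpha/2}$, and let $\beta_*=0$. Use two points, with the following values.

| Point | Mass | $T$ | $\eta_P=\eta_Q$ | $\hat\eta_P$ |
|---|---|---|---|---|
| $x^0$ | $1-t^\alpha$ | $t^{\alpha/2}$ | $3/4$ | $3/4-r/2$ |
| $x^1$ | $t^\alpha$ | $1$ | $1/2-t$ | $1/2-t$ |

For small $r$, Assumptions 1–3 hold and $t^\alpha\le1/2$. Since $\sigma$ is $1/4$-Lipschitz, the population score at $\beta\ge0$ satisfies

$$\mathbb Q\big[T\{y-\sigma(\hat g+\beta T)\}\big]\ge\frac{t^{\alpha/2}r}4-\frac{t^\alpha\beta}2=t^\alpha(3t-\beta/2).$$

The score is strictly decreasing and changes sign, so its root is at least $6t$. The maximum likelihood estimate converges almost surely to this root. For small $t$ we have $\hat g(x^1)>-5t$. Thus $x^1$ is eventually assigned the label $1$, at an excess risk of $2t^{1+\alpha}\asymp r^{2(1+\alpha)/(2+\alpha)}$. ∎

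**Proof of Theorem 4.** Both claims become stronger as $m$ and $n$ increase. We may therefore assume $\kappa\ge k$, $n=\lfloor d^\kappa\rfloor$ and $m=\lfloor d^A\rfloor$. Choose $\nu\in(0,1/4)$ with $(2k+1)\nu<k+1/2-\kappa$, and put $\epsilon=\nu/4$.

*The instances.* Apply Lemma 4 below with $j=\lceil4A\rceil$ and $\lambda=c'r$. Here $c'$ is so small that the lemma applies and $|\eta_0-3/5|\le r/2$. For a unit vector $v\in\mathbf R^d$ define an instance as follows.

- Put $T(x)=x$, $\beta_*=\lambda v$ and $\hat\eta_P\equiv3/5$.
- Under $\mathbb P_v$, let $x\sim N(0,I_d)$ and $\eta_P(x)=\eta_0(v^\top x)$.
- Under $\mathbb Q_v$, let $v^\top x$ have density $q$, and let the orthogonal component be an independent standard Gaussian. Let $\eta_Q$ be given by (1). It equals $\eta_1(v^\top x)$ almost surely.

By Lemma 4 this instance belongs to $\mathcal P(d,r)$.

Hoeffding's inequality and a union bound, applied to random points of $\{\pm d^{-1/2}\}^d$, give a set $\mathcal V$ of $\lfloor\exp(d^\nu/5)\rfloor$ unit vectors with $|v^\top v'|\le d^{(\nu-1)/2}$ for $v\ne v'$. Our family is indexed by $\mathcal V$.

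*Correlations.* Let $\mathbb Q_0=N(0,I_d)\otimes\mathrm{Bernoulli}(3/5)$. Put $L_v=d\mathbb Q_v/d\mathbb Q_0$ and

$$\rho_Q(v,v')=\mathbb Q_0[(L_v-1)(L_{v'}-1)].$$

Define $\rho_P$ in the same way from $\mathbb P_v$.

Let $\mathsf h_i$ be the orthonormal Hermite polynomials. Under $N(0,I_d)$, the mean of $\mathsf h_i(v^\top x)\mathsf h_l(v'^\top x)$ is $(v^\top v')^i\,\mathbb I\{i=l\}$. Since $y$ has the same law under $\mathbb Q_v$ and $\mathbb Q_0$,

$$\rho_Q(v,v')=\sum_{y\in\{0,1\}}\mathbb Q_0(y)\sum_{i\ge1}a_{y,i}^2\,(v^\top v')^i,\qquad a_{y,i}=\mathbb Q_v[\mathsf h_i(v^\top x)\mid y].$$

By Lemma 4(ii), $a_{y,i}=0$ for $1\le i\le2k$. The Hermite recursion gives $|\mathsf h_{i+1}(z)|\le|z||\mathsf h_i(z)|+|\mathsf h_{i-1}(z)|$. As $|v^\top x|\le1/\lambda$ under $\mathbb Q_v$, induction gives $|a_{y,i}|\le(2/\lambda)^i$.

For $v\ne v'$ we have $4|v^\top v'|/\lambda^2\lesssim d^{\nu-1/2}$, because $r\ge d^{-\nu/4}$. Summing the geometric series,

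$$|\rho_Q(v,v')|\lesssim d^{(2k+1)(\nu-1/2)}=o(1/n). \tag{11}$$

For the source, the likelihood ratio minus one is $(25/6)(y-3/5)\{\eta_0(v^\top x)-3/5\}$. By Lemma 4(iii) and Parseval's identity, for $v\ne v'$,

$$|\rho_P(v,v')|\lesssim|v^\top v'|^{j+1}\le d^{-(j+1)/4}=o(1/m). \tag{12}$$

All the likelihood ratios are $O(e^{1/(2\lambda^2)})$. So $\rho_Q(v,v)$ and $\rho_P(v,v)$ are at most some $\bar\rho$ with $1\le\bar\rho\le\exp(Cd^{\nu/2})$.

*Part (a).* Consider a target query $F$, with mean $\mu_0$ under $\mathbb Q_0$ and $\mu_v$ under $\mathbb Q_v$. Say that it *exposes* $v$ if $\mu_0$ is not a valid answer under $\mathbb Q_v$. In that case

$$\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+|\mu_v-\mu_0|\le2n(\mu_v-\mu_0)^2.$$

If $\mu_0\in\{0,1\}$, nothing is exposed, by absolute continuity. Otherwise let $\mathcal A$ be the set of exposed $v$ with $\mu_v>\mu_0$. Since $\operatorname{Var}_{\mathbb Q_0}F\le\mu_0(1-\mu_0)$, Cauchy–Schwarz and (11) give, for large $d$,

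$$\frac{|\mathcal A|^2\mu_0(1-\mu_0)}{2n}\le\Big(\mathbb Q_0\Big[(F-\mu_0)\sum_{v\in\mathcal A}(L_v-1)\Big]\Big)^2\le\mu_0(1-\mu_0)\Big(|\mathcal A|\bar\rho+\frac{|\mathcal A|^2}{4n}\Big).$$

Thus $|\mathcal A|\le4n\bar\rho$. Counting both signs, a target query exposes at most $8n\bar\rho$ vectors. By (12), the same argument shows that a source query exposes at most $8m\bar\rho$.

Let the oracle return the mean under $\mathbb Q_0$ whenever this is valid, and the true mean otherwise. Fix the algorithm's random seed, and let $h$ be its output when every answer is the mean under $\mathbb Q_0$. Append the target query $\mathbb I\{h(x)\ne y\}$ to this run. The total number of exposed vectors is at most

$$8(m+n)\bar\rho\,(e^{d^\epsilon}+1)=o(|\mathcal V|).$$

For every other $v$, the algorithm outputs $h$, and

$$\mathbb Q_v(h(x)\ne y)\ge\mathbb Q_0(h(x)\ne y)-n^{-1/2}\ge2/5-n^{-1/2}.$$

Under $\mathbb Q_v$ the constant rule $1$ has error $2/5$. By Lemma 4(i), the Bayes error is $2/5-\varepsilon_-/5$ with $\varepsilon_-\asymp r^{2k}$. Since $n^{-1/2}\lesssim d^{-k/2}=o(r^{2k})$, the excess risk is $\gtrsim r^{2k}$ for all but a vanishing fraction of $v$. Averaging over the seed and over $v$ proves (a).

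*Part (b).* We follow the calculation of Brennan et al. (2021). Let $D=\lfloor d^\epsilon\rfloor$. A polynomial of degree at most $D$ is a sum of functions of at most $D$ observations. After centering under $H_0$, it lies in the span of the Hoeffding components indexed by sets $\mathcal S$ of observations with $1\le|\mathcal S|\le D$.

Suppose $\mathcal S$ contains $i$ target and $l$ source observations. The component of $dH_1/dH_0$ on $\mathcal S$ is the average over $v$ of the product of the corresponding centered likelihood ratios. Its squared norm is

$$|\mathcal V|^{-2}\sum_{v,v'}\rho_Q(v,v')^i\rho_P(v,v')^l.$$

Sum over $\mathcal S$. By (11) and (12), the pairs $v\ne v'$ contribute at most $(1+o(1/n))^n(1+o(1/m))^m-1=o(1)$. The pairs $v=v'$ contribute at most

$$|\mathcal V|^{-1}\{(m+n+1)\bar\rho\}^D\le2\exp(Cd^{3\nu/4}-d^\nu/5)=o(1).$$

Cauchy–Schwarz proves (b). ∎

**Lemma 4.** *Fix integers $k,j\ge1$, and let $\phi$ be the standard normal density. For all small $\lambda>0$ there are a probability density $q\le C$, supported in $[-1/\lambda,1/\lambda]$, and functions $\eta_0,\eta_1$ with values in $(0,1)$ that have the following properties. All constants depend only on $k$ and $j$.*

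*(i) On the support of $q$ we have $\eta_1\ge11/20$, except on an interval of $q$-mass $\varepsilon_-\asymp\lambda^{2k}$, where $\eta_1=2/5$.*

*(ii) For $0\le i\le2k$, $\int z^iq=\int z^i\phi$ and $\int z^i(\eta_1-3/5)q=0$.*

*(iii) We have $\sup|\eta_0-3/5|\le C\lambda$, and $\int z^i(\eta_0-3/5)\phi=0$ for $0\le i\le j$.*

*(iv) On the support of $q$, $\gamma(\eta_1(z))=\gamma(\eta_0(z))+\lambda z$.*

*Proof.* On a fixed interval, the Gram matrix of $1,z,\dots,z^l$ is invertible. Hence any prescribed moments of orders $0,\dots,l$ are attained by a polynomial on that interval, with sup norm at most a constant times the largest of their absolute values. We use this fact three times.

Put

$$u_+=\gamma(4/5)-\gamma(3/5)=\log(8/3),\qquad u_-=\gamma(2/5)-\gamma(3/5)=\log(4/9).$$

Both are less than $0.99$ in absolute value. Let $I_\pm=[u_\pm/\lambda,\ u_\pm/\lambda+1]$ and $\varepsilon_\pm=c(\lambda/u_\pm)^{2k}$. Define

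$$q=\phi\,\mathbb I_{[-R,R]}+\pi_1\mathbb I_{[-1,1]}+\varepsilon_+\mathbb I_{I_+}+\varepsilon_-\mathbb I_{I_-},$$

where the polynomial $\pi_1$ makes the moments of orders $0,\dots,2k$ Gaussian. The two distant intervals contribute

$$\varepsilon_\pm\int_{I_\pm}z^i\,dz=\begin{cases}O(\lambda),&i<2k,\\ c+O(\lambda),&i=2k.\end{cases} \tag{13}$$

Fix $R$ large and $c$ small, so that $|\pi_1|\le1/10$ on $[-1,1]$ for all small $\lambda$. Since $\phi(1)>1/5$, the function $q$ is a density and $q\ge1/10$ on $[-1,1]$. For small $\lambda$, the intervals $I_\pm$ lie inside $[-1/\lambda,1/\lambda]$ and outside $[-R-2,R+2]$.

Set $\eta_1=4/5$ on $I_+$, $\eta_1=2/5$ on $I_-$, $\eta_1=3/5+\pi_2/q$ on $[-1,1]$, and $\eta_1=3/5$ elsewhere. The distant intervals contribute

$$\frac15\Big(\varepsilon_+\int_{I_+}z^i\,dz-\varepsilon_-\int_{I_-}z^i\,dz\Big)$$

to $\int z^i(\eta_1-3/5)q$. By (13) this is $O(\lambda)$ for every $i\le2k$, because the leading terms cancel at $i=2k$. A polynomial $\pi_2=O(\lambda)$ therefore removes these moments. This proves (i) and (ii).

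On the support of $q$, define $\eta_0$ by (iv). Then $\eta_0=3/5+O(\lambda)$ there. Indeed, on $[-R,R]$ both $\eta_1-3/5$ and $\lambda z$ are $O(\lambda)$, while on $I_\pm$ we have $\lambda z=u_\pm+O(\lambda)$.

Finally, put $\eta_0=3/5+\pi_3/\phi$ on $[R+1,R+2]$, and $\eta_0=3/5$ at all remaining points. The support of $q$ contributes $O(\lambda)$ to each of the moments $\int z^i(\eta_0-3/5)\phi$, $i\le j$. A polynomial $\pi_3=O(\lambda)$ removes them, which proves (iii). ∎
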